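# Exact Recovery of the Information Source under Power-Law Decay on Lattices of Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract:** Woo and Choi studied a Susceptible-Infected diffusion in which a node at graph distance $h$ from the source transmits at a decaying rate $\lambda_h$. Their analysis covers exponential decay on regular trees, and leaves open both heavy-tailed decay and networks with cycles. We prove that on the lattice $\mathbb Z^d$ with $d\ge5$, every power law $\lambda_h=(1+h)^{-\alpha}$ with $\alpha>0$ makes the source exactly recoverable from one snapshot. A linear-time estimator that knows neither $\alpha$ nor the elapsed time almost surely returns the source at all sufficiently large times. If $\alpha=0$ or $d\le2$, no estimator has vanishing error probability for every source. The estimator reads the orientations of certain leaves of the infected set, whose conditional law we compute exactly. We also treat exponential decay, with known parameter and time, on every bounded-degree graph. There we bound the error of the Maximum Likelihood Estimator (MLE) by an expression that involves only the balls of the graph.

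**Keywords:** information source detection; decaying diffusion rate; maximum likelihood estimator; Eden model; exact recovery

## 1. Introduction

Information source detection asks for the node that started a diffusion, given the set of nodes reached so far. Under a constant diffusion rate, Shah and Zaman [2,3] showed that the limiting detection probability on a regular tree is below 31%. Woo and Choi [1] let the rate decrease with the distance from the source, and found that sufficiently fast exponential decay raises this probability to one. Their simulations suggest that decay also helps in networks with cycles. They single out power-law decay as a case they could not analyze, and ask for a theory that covers both heavy and light tails.

Cycles and heavy tails each remove a basic tool. With cycles, the diffusion no longer splits into independent branches, and the snapshot does not show who infected whom. With heavy tails, the diffusion is locally almost homogeneous. On a lattice it then resembles the Eden growth model, whose limit shape and fluctuation exponents are not known. The available shape theorem for power-law rates [9] locates the center of a cluster of radius $r$ only to within $r^{2/3+o(1)}$.

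We show that the exact source can nevertheless be found. Suppose that an infected node has a single leaf attached on one of two opposite sides, and that both sides are otherwise free. A leaf on the side away from the source transmits slightly more slowly, so it stays a leaf slightly longer. Each such leaf is therefore a weak vote on the direction of the source. We prove that these votes are conditionally independent, however the cluster fluctuates, and that there are enough of them.

The paper makes three contributions.

- First, we give a linear-time estimator on $\mathbb Z^d$, $d\ge3$, that uses neither the rates nor the time. Put $\delta_h=\log(\lambda_h/\lambda_{h+1})$. If $\delta_h$ is bounded and $h^{d-2-\varepsilon}\delta_h^2\to\infty$ for some $\varepsilon>0$, then the estimator, run with an order parameter depending only on $\varepsilon$, is correct with probability tending to one. For $d\ge5$ this covers every power law, logarithmic decay, and even some rates with a positive limit.
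- Second, we show that some decay and some restriction on the dimension are necessary. Exact recovery is impossible if $\sum_h h^{d-1}\delta_h^2<\infty$. It is also impossible for every power law on $\mathbb Z^2$, although this series then diverges.
- Third, for $\lambda_h=p^{-h}$ with known $p>1$ and known time, we bound the error of the MLE on an arbitrary bounded-degree graph. The bound gives exact recovery on $\mathbb Z^2$, so light and heavy tails behave differently in the plane.

Section 2 reviews earlier work, and Section 3 defines the model and the estimators. The results are stated in Section 4 and proved in Section 5. Sections 6 and 7 discuss them, and Appendix A proves the lemmas.

## 2. Related Work

The closest work falls into three groups.

(i) **Source estimation on trees.** Shah and Zaman [2,3] introduced rumor centrality and analyzed it on regular, geometric and random trees. Confidence sets were constructed in [4,5], and the independent cascade model on trees was treated in [6]. Woo and Choi [1] posed the detection problem for decaying rates. They proved that the rumor center of the $\Delta$-regular tree, $\Delta\ge3$, is asymptotically correct when $\lambda_h=(\Delta-1)^{-h}$, and stated the same conclusion for faster exponential decay. We use their model but none of their results.

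(ii) **Source estimation on lattices.** Goenka, Keevash and Przybyłowski [7] locate the start of a simple random walk from its trace. This is possible with positive probability for $d\ge5$, but not for $d\le2$. Their process and method differ from ours, and their success probability is asymptotically at most $1/2$.

(iii) **Growth with distance-dependent rates.** Aldous and Shields [8] studied exponentially decaying rates on the binary tree. Bubeck and Gwynne [9] proved a shape theorem on $\mathbb Z^d$ for power-law rates attached to edge midpoints. Their Theorem 1.7 gives the accuracy quoted in the Introduction. Manin, Roldán and Schweinhart [10] showed that prescribed local patterns occur many times on the boundary of the homogeneous Eden cluster.

Our Lemma 3 adapts the idea in [10] of growing a pattern inside an empty box. Working with one parity class, as in Lemma 2, follows the spirit of Besag's coding method [11]. The impossibility proofs use Kakutani's product formula [12] and the time-averaging idea behind the Bismut–Elworthy–Li formula [13]. We know of no earlier proof that the source of a Susceptible-Infected (SI) diffusion on a lattice can be recovered exactly from one snapshot.

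## 3. Model and Estimator

Let $G$ be a connected graph of bounded degree. Write $\operatorname{dist}$ for the graph distance and $B(v,h)$ for the closed ball. On $\mathbb Z^d$, write $|x|$ for the $\ell^1$ norm and $e_1,\dots,e_d$ for the unit vectors.

Fix rates $1=\lambda_0\ge\lambda_1\ge\cdots>0$ and put
$$\delta_h=\log(\lambda_h/\lambda_{h+1})\ge0 .$$
At time zero only the source $v^*$ is infected, and all other nodes are healthy. An infected node $x$ infects each healthy neighbor at rate $\lambda(x)=\lambda_{\operatorname{dist}(v^*,x)}$. Let $T(x)$ be the infection time of $x$. We observe the *snapshot* $I_t=\{x:T(x)\le t\}$, and write $P_v$ for the law with source $v$.

We use two standard constructions, which are equivalent by memorylessness. In the first, each directed edge $(x,y)$ has passage time $\omega_{xy}/\lambda(x)$, where the $\omega_{xy}$ are independent exponential variables of mean one. Then $T(x)$ is the least passage time of a path from $v^*$ to $x$. In the second, each directed edge $(x,y)$ carries an independent Poisson clock of rate $\lambda(x)$, and a ring infects $y$ if $x$ is infected.

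**Maximum Likelihood Estimator.** Given $I_t=A$, the MLE $\hat v_{\rm ml}$ maximizes $P_v(I_t=A)$ over $v\in A$, with ties broken uniformly. It uses both $t$ and the rates. On $\mathbb Z^d$ its detection probability does not depend on the source, and we denote it by $P_{\rm ml}(t)$. The *overlap* of two sources is
$$O_t(u,v)=\sum_A\min\{P_u(I_t=A),\,P_v(I_t=A)\}.$$
It is the least possible sum of the two error probabilities of a test between $u$ and $v$.

**Vane Estimator.** Call a node of $\mathbb Z^d$ even if its coordinate sum is even.

**Definition 1** (Vane)**.** Let $1\le j\le d$ and $k\ge1$. An even node $y$ of a finite connected set $A\subset\mathbb Z^d$ is a *$(j,k)$-vane* if:

- (V1) exactly one of its two *slots* $y+e_j$ and $y-e_j$ belongs to $A$;
- (V2) neither slot has a neighbor in $A$ other than $y$;
- (V3) the graph induced on $A\setminus\{y\}$ has a component with exactly $k$ nodes.

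The occupied slot $y+\sigma(y)e_j$ is the *arm* of the vane, and $\sigma(y)\in\{-1,1\}$ is its *sign*.

For $k=1$, condition (V3) follows from the other two. A larger $k$ filters out vanes that have formed very recently and carry little information.

**Algorithm 1** (Vane estimator $\hat v_k$)

*Input:* a snapshot $A$ and an order $k$. For each $j=1,\dots,d$:

1. Let $n(m)$ be the number of $(j,k)$-vanes $y$ with $y_j=m$. Let $Z(m)$ be the sum of their signs divided by $\sqrt{n(m)}$, with $Z(m)=0$ if $n(m)=0$.
2. Among the $j$th coordinates $m$ of nodes of $A$, let $m^*$ be the smallest minimizer of $\sum_{l\le m}Z(l)$.
3. Set the $j$th coordinate of $\hat v_k$ to $m^*$ if $|Z(m^*)|\le|Z(m^*+1)|$, and to $m^*+1$ otherwise.

Conditions (V1)–(V3) can be checked within distance $k+1$ of $y$. For fixed $d$ and $k$, the algorithm therefore takes $O(|A|)$ membership queries and arithmetic operations.

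**Proposition 1.** *On any graph, $P_u(\hat v_{\rm ml}=v)\le O_t(u,v)$ for $u\ne v$. On $\mathbb Z^d$, $P_{\rm ml}(t)\ge\min_vP_v(\hat v_k=v)$ for every $k$.*

## 4. Main Results

### 4.1. Probability of Correct Detection on Lattices

Define
$$r=r(t)=\max\{h\in\mathbb Z_{\ge0}:4h\le t\lambda_h\}.$$
Then $r\to\infty$ as $t\to\infty$, and Lemma 1 below shows that the snapshot has radius of order $r$.

**Theorem 1.** *Let $G=\mathbb Z^d$ with $d\ge3$, let $k\ge1$, and suppose that $\delta_h\le K$ for all $h$. Put*
$$\mu=r^{\,d-2-1/(k+1)}\min_{r-1\le h\le60dr}\delta_h^2 .$$
*There are $c,C>0$, depending only on $d,k,K$, such that for every source, every $t$ with $r\ge C$, and every integer $\ell\ge1$,*
$$P(\hat v_k\ne v^*)\le Ce^{-c\mu}+Ce^{-cr},\tag{1}$$
$$P(\|\hat v_k-v^*\|_\infty>\ell)\le Cre^{-c\mu\ell}+Ce^{-cr}.\tag{2}$$

The form of $\mu$ reflects a count of votes. A central hyperplane contains at least of order $r^{d-2}$ vanes, and a vane at distance $h$ that is not too young has a bias of order at least $\delta_{h-1}$.

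**Corollary 1.** *Let $G=\mathbb Z^d$.*

*(a) Suppose that $d\ge3$, that $\delta_h$ is bounded, and that $h^{d-2-\varepsilon}\delta_h^2\to\infty$ for some $\varepsilon>0$. Then $P(\hat v_k=v^*)\to1$ whenever $k+1\ge1/\varepsilon$, and $P_{\rm ml}(t)\to1$.*

*(b) Suppose that $d\ge5$ and $\lambda_h=(1+h)^{-\alpha}$ with $\alpha>0$. Then, almost surely, $\hat v_1=v^*$ for all sufficiently large $t$.*

*(c) Suppose that $d=4$ and $\lambda_h=(1+h)^{-\alpha}$ with $\alpha>0$. Then, for every $k$, we have $\|\hat v_k-v^*\|_\infty\le r^{1/k}$ with probability tending to one.*

Since (b) holds at all large times simultaneously, it also applies to the snapshot taken at the $N$th infection as $N\to\infty$. Part (a) covers the following profiles, among others.

| Rate $\lambda_h$ | Exact recovery holds when |
|---|---|
| $p^{-h}$, $p>1$ | $d\ge3$ |
| $\exp(-h^\beta)$, $0<\beta<1$ | $d\ge4$, or $d=3$ and $\beta>1/2$ |
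| $(1+h)^{-\alpha}$, $\alpha>0$ | $d\ge5$ |
| $1/\log(e+h)$ | $d\ge5$ |
| $\frac12+\frac12(1+h)^{-\beta}$ | $0<\beta<d/2-2$ |

### 4.2. Limits of Detection

**Theorem 2.** *Let $G=\mathbb Z^d$, and assume one of the following:*

*(a) $\sum_{h\ge0}(1+h)^{d-1}\delta_h^2<\infty$;*

*(b) $d=2$ and $\lambda_h=(1+h)^{-\alpha}$ with $\alpha>0$.*

*Then $\liminf_{t\to\infty}O_t(0,e_1)>0$. Hence no estimator, even one that knows $t$ and the rates, has vanishing error probability for both sources $0$ and $e_1$. In particular, $\limsup_{t\to\infty}P_{\rm ml}(t)<1$.*

Part (a) includes constant rates in every dimension and all power laws on the line. It also includes the generalized exponential model of [1] with positive decay level, which has the form $\lambda_h=a+(1-a)p^{-h}$ with $0<a\le1$. For the last row of the table, it rules out exact recovery when $\beta>d/2-1$. Thus both the sufficient and the necessary bound on $\beta$ equal $d/2+O(1)$.

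### 4.3. General Graphs under Exponential Decay

**Theorem 3.** *For every $p>1$ and $\Delta\ge2$ there are an integer $n_0\ge1$ and constants $\gamma,C>0$ with the following property. Let $G$ be any connected graph with degrees at most $\Delta$, let $\lambda_h=p^{-h}$, and let $t>1$. Put $R=\lceil\log_pt\rceil$ and*
$$J(u,v)=|B(u,R+n_0)\,\triangle\,B(v,R+n_0)|.$$
*Then $O_t(u,v)\le C\exp(-J(u,v)^\gamma)$ for all $u,v$, and*
$$P_u(\hat v_{\rm ml}\ne u)\le C\sum_{v\in B(u,2R)\setminus\{u\}}e^{-J(u,v)^\gamma}+\frac{\Delta^{2R+1}}{(R+1)!}.\tag{3}$$

**Corollary 2.** *Let $\lambda_h=p^{-h}$ with any $p>1$. The detection probability of the MLE tends to one on $\mathbb Z^d$ for every $d\ge2$. The same holds on every bounded-degree Cartesian product $\mathcal T\times H$, where $\mathcal T$ is a tree of minimum degree at least three and $H$ is any connected graph, possibly a single node.*

## 5. Proof of Results

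The constants $c,C>0$ may change from line to line. The lemmas are proved in Appendix A.

### 5.1. Proof of Proposition 1

If the MLE can return $v$ on the snapshot $A$, then $P_u(I_t=A)\le P_v(I_t=A)$. Summing over such $A$ gives the first claim.

For the second, let $\mathcal A$ contain one representative of each class of snapshots modulo even translations. Both estimators commute with these translations. Therefore
$$P_0(\hat v_k=0)+P_{e_1}(\hat v_k=e_1)=\sum_{A\in\mathcal A}P_{\hat v_k(A)}(I_t=A)\le\sum_{A\in\mathcal A}\max_vP_v(I_t=A)=2P_{\rm ml}(t).\qquad∎$$

### 5.2. Proof of Theorem 1

Translate the coordinates so that $v^*=0$. The nodes called even then form one of the two parity classes, and it does not matter which. Fix $j$, and say "vane" for a $(j,k)$-vane of $I_t$. Write
$$B(h)=B(0,h),\qquad H_m=\{y:y_j=m\},\qquad b=60d,\qquad\eta=r^{-1/(k+1)}.$$
The *age* of a vane $y$ is $\rho(y)=\lambda(y)(t-T(y))$. Throughout, $r$ exceeds a large constant depending on $d,k,K$.

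**Lemma 1.** *With probability at least $1-Ce^{-cr}$, we have $B(r)\subseteq I_{t/2}$ and $I_t\subseteq B(br)$.*

A vane has a healthy neighbor, so on this event every vane satisfies $r\le|y|\le br$.

Let $Y$ be the set of vanes that do not have the source as a slot. Let $I^\circ$ be $I_t$ with the arms of these vanes removed. Let $\mathcal G$ be the $\sigma$-field generated by $Y$, $I^\circ$ and $(T(x))_{x\in I^\circ}$. The next lemma is the reason why no information about the shape of the cluster is needed.

**Lemma 2.** *Given $\mathcal G$, the signs $(\sigma(y))_{y\in Y}$ are independent. If $y_j=0$, then $\sigma(y)$ is uniform. If $y_j\ne0$, then*
$$\operatorname{sgn}(y_j)\,\mathbb E[\sigma(y)\mid\mathcal G]\ge c\,\delta_{|y|-1}\min\{\rho(y),1\}.$$

We also need many old vanes, and not too many young ones.

**Lemma 3.** *For each $|m|\le r/2$, with probability at least $1-Ce^{-cr}$, the hyperplane $H_m$ contains at least $cr^{d-2}$ vanes of age at least $e^{-2K}/2$.*

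**Lemma 4.** *There is a constant $C_1$ such that, for each $m$, with probability at least $1-Ce^{-cr}$, the hyperplane $H_m$ contains at most $C_1r^{d-2}/\eta$ vanes of age at most $\eta$.*

**Step 1: the signal in a hyperplane.** Suppose that the events of Lemmas 1, 3 and 4 hold for all $|m|\le r/2$. Then $Y$ contains all the vanes, so $n(m)=|Y\cap H_m|$. Put
$$a(m)=\sum_{y\in Y\cap H_m}\min\{\rho(y),1\}.$$
We claim that
$$Y\cap H_m\neq\emptyset\quad\text{and}\quad\frac{a(m)^2}{|Y\cap H_m|}\ge c\,\eta\,r^{d-2}\qquad\text{for all }|m|\le r/2.\tag{4}$$
If $n(m)\le2C_1r^{d-2}/\eta$, this follows from Lemma 3, which gives $a(m)\ge cr^{d-2}$. Otherwise Lemma 4 shows that at least half of the vanes in $H_m$ have age above $\eta$. Then $a(m)^2/n(m)\ge\eta^2n(m)/4\ge C_1\eta r^{d-2}/2$.

Let $\mathcal E$ be the event that (4) holds, that $B(r-2)\subseteq I^\circ\subseteq B(br)$, and that $|y|\ge r$ for all $y\in Y$. This event belongs to $\mathcal G$, and a union bound gives $P(\mathcal E^c)\le Ce^{-cr}$. On $\mathcal E$ all neighbors of the source are infected. The source is then not a slot, so $Y$ is the set of all vanes.

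**Step 2: locating the change of sign.** Condition on $\mathcal G$ and assume $\mathcal E$. By Lemma 2 the variables $Z(m)$ are independent. By Hoeffding's lemma, their means $z(m)$ satisfy
$$\mathbb E\big[e^{s(Z(m)-z(m))}\mid\mathcal G\big]\le e^{s^2/2}\qquad(s\in\mathbb R).\tag{5}$$
Lemma 2 also gives $z(0)=0$ and $\operatorname{sgn}(m)z(m)\ge0$ for all $m$. Together with (4), it gives
$$\operatorname{sgn}(m)\,z(m)\ge c\sqrt\mu\qquad(1\le|m|\le r/2).$$

For $1\le m\le br+1$ it follows that
$$\sum_{l=1}^mz(l)\ge c\sqrt\mu\,\min\{m,\lfloor r/2\rfloor\}\ge c\sqrt\mu\,m,$$
and the same bound holds for $-\sum_{l=1}^mz(-l)$. By (5), each of the events
$$\sum_{l=1}^mZ(l)\le0,\qquad\sum_{l=1}^mZ(-l)\ge0$$
has conditional probability at most $e^{-c\mu m}$.

Both $0$ and $-1$ are candidates in step 2 of Algorithm 1. Comparison with $0$ shows that $m^*=m$ implies the first event. Comparison with $-1$ shows that $m^*=-m-1$ implies the second. Hence
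$$P\big(m^*\ge\ell\text{ or }m^*\le-\ell-1\mid\mathcal G\big)\le2\sum_{m=\ell}^{br+1}e^{-c\mu m}.\tag{6}$$
Outside the event in (6), the $j$th coordinate of $\hat v_k$ lies in $[-\ell,\ell]$. A union bound over $j$ proves (2).

**Step 3: the final choice.** To prove (1) we may assume $\mu\ge1$. By (6) with $\ell=1$, we have $m^*\in\{-1,0\}$ except with probability $Ce^{-c\mu}$. By (5) and the bounds on the means,
$$|Z(0)|<\min\{|Z(-1)|,|Z(1)|\}$$
except with probability $Ce^{-c\mu}$. When both hold, the algorithm returns the coordinate $0$. A union bound over $j$ proves (1). ∎

### 5.3. Proof of Corollary 1

The assumptions of (a) give $\mu\to\infty$, so (1) and Proposition 1 apply.

For a power law, $\delta_h\asymp1/(1+h)$ and $r\asymp t^{1/(1+\alpha)}$. Thus $\mu\asymp r^{d-4-1/(k+1)}$, with constants that may now depend on $\alpha$. Part (c) follows from (2) with $\ell=\lfloor r^{1/k}\rfloor$.

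In (b), inequality (1) gives $P(\hat v_1\ne v^*)\le Ce^{-c\sqrt r}$. The process leaves a state $A$ at a rate $q(A)\le2d|A|$ and never returns. It therefore visits $A$ with probability $q(A)\int_0^\infty P(I_t=A)\,dt$. By the Cauchy–Schwarz inequality, the expected number of visited states on which $\hat v_1$ is wrong is at most
$$2d\int_0^\infty\big(\mathbb E|I_t|^2\big)^{1/2}\,P\big(\hat v_1(I_t)\ne v^*\big)^{1/2}\,dt.$$
All rates are at most one, so counting paths gives $P(I_t\not\subseteq B(v^*,n-1))\le(2dt)^n/n!$. Hence $\mathbb E|I_t|^2\le C(1+t)^{2d}$, and the integral is finite. Almost surely, only finitely many wrong states are visited, and each is left in finite time. ∎

### 5.4. Proof of Theorem 2

Put $g(x)=\log(\lambda_{|x-e_1|}/\lambda_{|x|})$, so that $|g(x)|=\delta_{\min\{|x|,|x-e_1|\}}$. For $0\le\theta\le1$, let $P^\theta$ be the law of the diffusion started from the set $\{0,e_1\}$ with rates $\lambda(x)=\lambda_{|x|}e^{\theta g(x)}$.

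Under both $P_0$ and $P_{e_1}$, the event $I_1=\{0,e_1\}$ has positive probability. After it, the two processes evolve according to $P^0$ and $P^1$. It thus suffices to bound from below the overlap of the laws of $I_t$ under $P^0$ and $P^1$.

**Part (a).** Two exponential laws whose rates have ratio $e^g$ have Hellinger affinity $1/\cosh(g/2)\ge e^{-g^2/8}$. The two laws of the whole family of passage times therefore have affinity at least $\exp(-\frac d4\sum_xg(x)^2)>0$. The overlap of two laws is at least half the square of their affinity. Passing from the passage times to $I_t$ can only increase the overlap.

**Part (b).** Now $\sum_xg(x)^2=\infty$, and we must use the fact that only $I_t$ is observed. We show that, to first order, the change of rates can be imitated by a small change during $[t/2,t]$.

Put $R=t^{1/(1+\alpha)}$ and let $t$ be large. Uniformly in $\theta$, we have $\lambda(x)\asymp(1+|x|)^{-\alpha}$ and $|g(x)|\le C/(1+|x|)$. The two estimates in the proof of Lemma 1 apply with different constants. The second shows that $I_t\subseteq\Lambda:=B(0,C_2R)$ with probability tending to one. We may therefore replace $\mathbb Z^2$ by the finite graph $\Lambda$. The first shows that the event
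$$\Gamma=\big\{T(x)\le C_3\max\{|x|,\log^2R\}^{1+\alpha}\text{ for all }x\in\Lambda\big\}$$
fails with probability at most $CR^2e^{-c\log^2R}$.

Call an infected node *active* if it has a healthy neighbor in $\Lambda$. Put $s_0=C_3(\log R)^{2+2\alpha}$. On $\Gamma$,
$$|g(x)|\le Cs^{-1/(1+\alpha)}\quad\text{whenever $x$ is active at a time }s\ge s_0.\tag{7}$$

Fix a set $\mathcal S$ of snapshots and put $f(\theta)=P^\theta(I_t\in\mathcal S)$. Let $U(s,A)$ be the probability that the process, started from $A$ at time $s$, lies in $\mathcal S$ at time $t$. For $x\in I_s$ put
$$D_x(s)=\lambda(x)\sum_{y\sim x,\ y\notin I_s}\big[U(s,I_s\cup\{y\})-U(s,I_s)\big].$$
Duhamel's formula for a finite Markov chain gives
$$f'(\theta)=\mathbb E\int_0^t\sum_{x\in I_s}g(x)D_x(s)\,ds.\tag{8}$$
Let $\operatorname{anc}_s(x)$ be the last node infected by time $s$ on the transmission chain that ends at $x$.

**Lemma 5.** *For $0\le s\le s'\le t$,*
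$$\mathbb E\sum_{x\in I_s}g(x)D_x(s)=\mathbb E\sum_{x\in I_{s'}}g(\operatorname{anc}_s(x))D_x(s').$$

Apply this for each $s\le t/2$ and average over $s'\in[t/2,t]$. Then (8) becomes
$$f'(\theta)=\mathbb E\int_{t/2}^t\sum_{x\in I_{s'}}\phi(x)D_x(s')\,ds',\qquad\phi(x)=g(x)+\frac2t\int_0^{t/2}g(\operatorname{anc}_s(x))\,ds.\tag{9}$$
The value $\phi(x)$ is known by time $\max\{T(x),t/2\}$, and $|\phi|\le C$. If $x$ is active at a time $s'\ge t/2$, then $\operatorname{anc}_s(x)$ is active at each time $s\le t/2$. On $\Gamma$, inequality (7) therefore gives, for all such $x$,
$$|\phi(x)|\le C/R+Cs_0/t\le C_4/R.$$
The last step uses $\alpha>0$.

Sum $\phi(x)$ over all infections in $(t/2,t]$, where $x$ is the transmitting node, and subtract the compensator of this sum. Call the result $M$. The process $U(s,I_s)$ is a martingale with final value $\mathbf 1\{I_t\in\mathcal S\}$, and its expected covariation with the compensated sum is the expression in (9). Hence
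$$f'(\theta)=\mathbb E\big[M\,\mathbf 1\{I_t\in\mathcal S\}\big].$$

Define $M'$ in the same way from $\phi\,\mathbf 1\{|\phi|\le C_4/R\}$. The martingale isometry gives $\mathbb E(M-M')^2\le C|\Lambda|P^\theta(\Gamma^c)\to0$.

The jumps $\xi_i$ that make up $M'$ satisfy $|\xi_i|\le1/2$ and $\sum_i\xi_i^2\le|\Lambda|(C_4/R)^2\le C$. This is where $d=2$ is used. The stochastic exponential $e^{M'}\prod_i(1+\xi_i)e^{-\xi_i}$ has mean at most one and is at least $\exp(M'-\sum_i\xi_i^2)$. Thus $\mathbb Ee^{M'}\le C$. Jensen's inequality, conditionally on $I_t\in\mathcal S$, now yields
$$f'\le f\,\big(C_5+\log(1/f)\big)+\varepsilon_t.$$
Here $C_5\ge2$, and $\varepsilon_t\in(0,1]$ tends to zero and does not depend on $\theta$ or $\mathcal S$.

The function $x(C_5+\log(1/x))$ increases on $(0,2]$. Consequently $\Psi=C_5+1-\log(f+\varepsilon_t)$ satisfies $\Psi'\ge-\Psi$, and so $\Psi(1)\ge\Psi(0)/e$.

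If the overlap tended to zero along a sequence of times, we could choose sets $\mathcal S$ with $f(0)\to0$ and $f(1)\to1$. Then $\Psi(0)\to\infty$ while $\Psi(1)$ stays bounded, a contradiction. ∎

### 5.5. Proof of Theorem 3

Constants now depend only on $p$ and $\Delta$. Construct $P_u$ and $P_v$ from the same variables $\omega$. Each node that lies in one ball but not the other provides a local test.

**Lemma 6.** *There are an integer $n_0\ge1$ and $q>0$ with the following property. Let $x\in B(u,R+n_0)\setminus B(v,R+n_0)$, and let $\ell\ge0$ be an integer. There are an event $E_x$ determined by the snapshot, and events $F_x^u,F_x^v$ determined by the variables $\omega$ inside $B(x,\ell+n_0+2)$, such that*
$$P(F_x^u)\ge P(F_x^v)+q,\qquad P_v(E_x\setminus F_x^v)=0,\qquad P_u(F_x^u\setminus E_x)\le Ce^{-cp^\ell}.$$

We may assume $J=J(u,v)\ge1$. By symmetry, we may also assume that Lemma 6 applies to at least $J/2$ nodes. Take $\ell=\lfloor\frac14\log_\Delta J\rfloor$. A ball of radius $2(\ell+n_0+2)$ has at most $C\sqrt J$ nodes. We can thus select a set $X$ of at least $c\sqrt J$ such nodes whose balls $B(x,\ell+n_0+2)$ are disjoint.

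Decide for $u$ when
$$\sum_{x\in X}\mathbf 1_{E_x}\ge\sum_{x\in X}P(F_x^v)+\frac{q|X|}2.$$
The events $(F^u_x)_{x\in X}$ are independent, and so are the events $(F_x^v)_{x\in X}$. Hoeffding's inequality and Lemma 6 bound the sum of the two error probabilities by
$$2e^{-q^2|X|/2}+CJe^{-cp^\ell}\le Ce^{-J^\gamma},$$
for any fixed positive $\gamma<\min\{1/2,\log p/(4\log\Delta)\}$. This proves the bound on $O_t(u,v)$.

Suppose that $I_t\not\subseteq B(u,2R)$. Then some self-avoiding path of $R+1$ edges starts at distance $R$ from $u$, stays at distance at least $R$, and has passage time at most $t$. There are at most $\Delta^{2R+1}$ such paths. All their rates are at most $1/t$, so each has probability at most $1/(R+1)!$. Since $\hat v_{\rm ml}\in I_t$, Proposition 1 gives (3). ∎

### 5.6. Proof of Corollary 2

Put $n=R+n_0$ and let $v\ne u$.

On $\mathbb Z^d$, choose signs $\epsilon_i$ with $\epsilon_i(u_i-v_i)\ge0$. Consider the nodes $u+\sum_i\epsilon_ix_ie_i$ with $x_i\ge0$ and $\sum_ix_i=n$. They lie at distance $n$ from $u$ and at distance $n+|u-v|$ from $v$. For $d\ge2$ this gives $J(u,v)\ge R$, and the sum in (3) has $O(R^d)$ terms.

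On $\mathcal T\times H$, write $u=(u_1,u_2)$ and $v=(v_1,v_2)$. At least $2^n$ nodes $x_1$ at distance $n$ from $u_1$ lie in branches at $u_1$ that avoid $v_1$. Each node $(x_1,u_2)$ lies in $B(u,n)\setminus B(v,n)$. Hence $J(u,v)\ge2^R$, and the sum in (3) has $e^{O(R)}$ terms.

In both cases the right side of (3) tends to zero. ∎

## 6. Discussion

The explanation given in [1] for the benefit of decay is that it balances the cluster around the source. Theorem 1 uses a different effect: decay records the direction of the source in the local structure of the boundary. This effect relies on cycles. A vane and its arm hang from the rest of the cluster in a transverse direction, so the arm can point either toward the source or away from it.

Several limitations remain.

- For power laws, we do not decide whether exact recovery is possible in dimensions three and four. For general profiles there is a gap between Corollary 1(a) and Theorem 2(a).
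- Theorem 3 assumes bounded degrees and known $p$ and $t$. It does not settle the Erdős–Rényi question raised in [1].
- The rate depends on the graph distance from the source. One could instead count hops along the actual transmission chain. The two models agree on trees, but our proofs do not apply to the second one on graphs with cycles.
- The constants in our bounds are poor, and we make no claim about small snapshots.

## 7. Conclusions

On $\mathbb Z^d$ with $d\ge5$, any power-law decay, however weak, makes the source exactly recoverable from one snapshot. The estimator runs in linear time and needs neither the exponent nor the elapsed time. Exact recovery fails without decay, and it fails for power laws in dimensions one and two. Under exponential decay with known parameter and time, the error of the MLE on any bounded-degree graph is controlled by how much its balls differ.

## Appendix A. Proof of Lemmas

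### Appendix A.1. Proof of Lemma 1

A sum $W_n$ of $n$ independent exponential variables of mean one satisfies $P(W_n>2n)\le(2/e)^n$ and $P(W_n\le a)\le a^n/n!$.

Let $|x|\le r$. Using a shortest path, $T(x)$ is stochastically at most $W_r/\lambda_r$. Since $2r/\lambda_r\le t/2$, a union bound gives
$$P(B(r)\not\subseteq I_{t/2})\le Cr^d(2/e)^r.$$

Now suppose that $I_t\not\subseteq B(br)$, and put $n=50d(r+1)$. Follow a transmission chain to a node outside $B(br)$ from its last visit to the sphere of radius $r+1$. This gives a self-avoiding path of $n$ edges with rates at most $\lambda_{r+1}$. Its variables $\omega$ sum to at most $t\lambda_{r+1}<4(r+1)$. The probability that such a path exists is at most
$$Cr^{d-1}(2d)^n\frac{(4(r+1))^n}{n!}\le Cr^{d-1}\Big(\frac{8e}{50}\Big)^n\le Ce^{-cr}.\qquad∎$$

### Appendix A.2. Proof of Lemma 2

We first check that moving the arm of a vane $y$ to its other slot does not change the set of vanes.

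- Slots are odd, so the even part of the snapshot is unchanged. Condition (V2) depends only on this part.
- By (V2), no other infected node shares a slot with $y$. So (V1) is unchanged at every infected even node.
- The induced graph changes by an isomorphism that fixes all even nodes. So (V3) is unchanged.

Consequently, each possible value of $(I^\circ,Y)$ corresponds to exactly $2^{|Y|}$ snapshots, one for each choice of signs.

The joint density of the event $I_t=A$ and the infection times $t_x\in(0,t)$, $x\in A\setminus\{0\}$, is
$$\prod_{x\in A\setminus\{0\}}\Big(\sum_{z\sim x,\ t_z<t_x}\lambda(z)\Big)\,\exp\Big(-\sum_{x\in A}\sum_{z\sim x}\lambda(x)(t_z-t_x)^+\Big),\tag{A1}$$
where $t_0=0$ and $t_z=t$ for $z\notin A$. This is the product of the jump rates, multiplied by the probability of no other jump.

Let $y\in Y$ have arm $z$. By (V2), the density vanishes unless $t_y<t_z$. In that case the two slots of $y$ enter (A1) only through the factor
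$$\lambda(y)\exp\big(-\lambda(y)(t_z-t_y)-\lambda(y)(t-t_y)-(2d-1)\lambda(z)(t-t_z)\big).$$
Integrate over $t_z\in(t_y,t)$, with the substitution $w=\lambda(y)(t-t_z)$. For $z=y\pm e_j$ the result is $e^{-2\rho}\psi_\pm$, where $\rho=\rho(y)$ and
$$\psi_\pm=\int_0^\rho e^{(1-\kappa_\pm)w}\,dw,\qquad\kappa_\pm=(2d-1)\frac{\lambda(y\pm e_j)}{\lambda(y)}.$$
The remaining factors of (A1) do not depend on any sign. The signs are therefore independent given $\mathcal G$, and
$$P(\sigma(y)=\pm1\mid\mathcal G)=\frac{\psi_\pm}{\psi_++\psi_-}.\tag{A2}$$

If $y_j=0$, the two slots are equally far from the source, so $\psi_+=\psi_-$.

Let $y_j>0$ and $h=|y|$. Then $\kappa_+=(2d-1)e^{-\delta_h}$ and $\kappa_-=(2d-1)e^{\delta_{h-1}}$, so $\kappa_--\kappa_+\ge\delta_{h-1}$. Let $\zeta$ have density proportional to $e^{(1-\kappa_+)w}$ on $[0,\rho]$. By (A2),
$$\mathbb E[\sigma(y)\mid\mathcal G]\ge\frac12\Big(1-\frac{\psi_-}{\psi_+}\Big)\ge\frac12\,\mathbb E\big[1-e^{-\delta_{h-1}\zeta}\big].$$
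Put $\bar\rho=\min\{\rho,1\}$. For $w\le\bar\rho/2$, the density of $\zeta$ at $w+\bar\rho/2$ is at least $e^{-d}$ times its density at $w$. Hence $P(\zeta\ge\bar\rho/2)\ge1/(1+e^d)$. Since $\delta_{h-1}\le K$, the last expectation is at least $c\,\delta_{h-1}\bar\rho$. The case $y_j<0$ is symmetric. ∎

### Appendix A.3. Proof of Lemma 3

Take $j=1$, and use the Poisson clocks with their filtration $(\mathcal F_s)$. Put $L=k+2$.

Let $x'\in((2L+1)\mathbb Z)^{d-2}$ satisfy $|x'|\le r/4$. List the even nodes of the ray $\{(m,n,x'):n\ge0\}$ in order as $y_0,y_1,\dots$, and set
$$Q_i=y_i+[-L,L]^d,\qquad Q_i^\circ=y_i+[-L+1,L-1]^d,\qquad w_i=1/\lambda(y_i).$$
Then $w_{i-1}\le w_i\le e^{2K}w_{i-1}$. Call $\bigcup_iQ_i$ the *column* of $x'$. The columns are disjoint, and their number $\nu$ is at least $cr^{d-2}$.

A column is *ready at time $s$ with index $i\ge1$* if
$$w_{i-1}\le t-s\le w_i,\qquad I_s\cap Q_i^\circ=\emptyset,\qquad I_s\cap(Q_{i-1}\cup Q_i)\ne\emptyset.\tag{A3}$$

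**Every column becomes ready if $B(r)\subseteq I_{t/2}$.** Let $T_i$ be the first time at which $Q_i$ contains an infected node. Call $i$ *early* if $T_i\le t-w_i$.

If $|y_i|\le r$, then $T_i\le t/2$ and $w_i\le t/(4r)$, so $i$ is early. In particular $0$ is early. Since $I_t$ is finite, there is a largest early index, say $i-1$. Then $|y_i|>r$, so $Q_i$ does not contain the source. Its first infected node therefore lies outside $Q_i^\circ$.

Put $s=\min\{T_i,t-w_{i-1}\}$. The first condition of (A3) holds because $i$ is not early. The second holds because $s\le T_i$. The third holds because either $s=T_i$ or $s=t-w_{i-1}\ge T_{i-1}$.

**A ready column produces an old vane with probability bounded below.** For a fixed index, the times satisfying (A3) form an interval which, if nonempty, contains its left endpoint. Only finitely many indices occur. The first time $S$ at which the column is ready is therefore a well-defined stopping time. Put $S=t$ if the column is never ready. If $S<t$, let $i$ be the least index with which it is ready at time $S$.

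The set $(Q_{i-1}\cup Q_i)\setminus Q_i^\circ$ is connected. Choose, by a fixed rule, a self-avoiding path in it from a node of $I_S$ to $y_i-Le_2$. Continue the path in a straight line to $y_i+ke_2$. List its directed edges in order, and append the edge $(y_i,y_i+e_1)$. The column *succeeds* if:

- the listed edges have rings, in the listed order, during $(S,(S+t)/2]$;
- no other edge directed to a node of $Q_i^\circ$ rings during $(S,t]$.

These conditions involve a bounded number of clocks, all inside the column. By (A3) and $\delta_h\le K$, the rate of each such clock, multiplied by $t-S$, lies between two positive constants. On $\{S<t\}$, the conditional probability of success given $\mathcal F_S$ is therefore at least a constant $q>0$.

On success,
$$I_t\cap Q_i^\circ=\{y_i+ne_2:-L<n\le k\}\cup\{y_i+e_1\}.$$
Since $L-1=k+1\ge2$, the node $y_i$ satisfies (V1) and (V2). It also satisfies (V3), with component $\{y_i+e_2,\dots,y_i+ke_2\}$. Its age is at least $(t-S)/(2w_i)\ge e^{-2K}/2$.

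**Many columns succeed.** Let $S_a$ be the stopping time of column $a$, and let $X_a$ be its success indicator, with $X_a=0$ if $S_a=t$. Put
$$V_a=\frac{e^{-X_a}}{\mathbb E[e^{-X_a}\mid\mathcal F_{S_a}]}.$$
The martingale $\mathbb E[V_a\mid\mathcal F_s]$ is bounded, has finite variation, and equals one up to time $S_a$. Afterwards it jumps only when a clock in column $a$ rings. Martingales of different columns thus have no common jumps. Their product is a martingale, so $\mathbb E\prod_aV_a=1$.

If every column becomes ready, each denominator is at most $1-q/2\le e^{-q/2}$. Markov's inequality gives
$$P\Big(\text{every column becomes ready and }\sum_aX_a\le q\nu/4\Big)\le e^{-q\nu/4}.$$
Since $\nu\ge cr^{d-2}\ge cr$, the claim follows from Lemma 1. ∎

### Appendix A.4. Proof of Lemma 4

Use the variables $\omega$. Let $F_y$ be the event that at least $k$ directed edges starting in $B(y,k)$ have $\omega\le e^{Kk}\eta$. Then $P(F_y)\le C\eta^k$.

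Assume the event of Lemma 1, and let $y$ be a vane of age at most $\eta$. The component of the source in $I_t\setminus\{y\}$ contains $B(r-1)$, so it is not the $k$-node component in (V3). All $k$ nodes of the latter were therefore infected through $y$, during $[T(y),t]$. The $k$ edges that infected them start in $B(y,k)$ and have passage times at most $\eta/\lambda(y)$. Their rates are at most $e^{Kk}\lambda(y)$, so $F_y$ occurs.

It remains to count the nodes $y\in H_m\cap B(br)$ for which $F_y$ occurs. Split $H_m\cap B(br)$ into residue classes modulo $2k+1$ in every coordinate. Within a class the events $F_y$ are independent. The number $X$ of them that occur satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so
$$P(X\ge2\,\mathbb EX+r)\le e^{-r}.$$
Finally, $\mathbb EX\le Cr^{d-1}\eta^k=Cr^{d-2}/\eta$ and $r\le r^{d-2}/\eta$. Summing over the boundedly many classes proves the lemma. ∎

### Appendix A.5. Proof of Lemma 5

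Condition on the history up to time $s$, and fix $x_0\in I_s$. Give $x_0$ color 1 and all other infected nodes color 0. Each node infected later inherits the color of the node that infects it. The colored process has generator $\mathcal L_0+\mathcal L_1$, where $\mathcal L_i$ accounts for infections by color $i$.

View $U$ as a function of the colored state that ignores the colors. Then $\partial_{s'}U=-(\mathcal L_0+\mathcal L_1)U$, and the value of $\mathcal L_1U$ at time $s'$ is
$$\sum_{x\in I_{s'}:\ \operatorname{anc}_s(x)=x_0}D_x(s').\tag{A4}$$

Consider a colored state with infected set $A$. For a healthy node $y$, let $q_i(y)$ be the rate at which color $i$ infects $y$. Put $\nabla_yU(A)=U(A\cup\{y\})-U(A)$, suppressing the time. An infection of $y$ by color 0 leaves $q_1(z)$ unchanged for all healthy $z\ne y$. Therefore
$$\mathcal L_0\mathcal L_1U=\sum_{y\ne z}q_0(y)q_1(z)\nabla_y\nabla_zU-\sum_yq_0(y)q_1(y)\nabla_yU.$$
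The right side is symmetric in the two colors, so $\mathcal L_0\mathcal L_1U=\mathcal L_1\mathcal L_0U$. It follows that
$$(\partial_{s'}+\mathcal L_0+\mathcal L_1)\mathcal L_1U=0.$$
Thus (A4) is a martingale in $s'\in[s,t]$, with initial value $D_{x_0}(s)$. Multiply by $g(x_0)$, sum over $x_0\in I_s$, and take expectations. ∎

### Appendix A.6. Proof of Lemma 6

Note that $1/p<tp^{-R}\le1$ and $R\ge1$. Put $\varepsilon=1-p^{-1/2}$. Let $\xi=\sum_{l\ge1}p^{-l}\omega_l$, where the $\omega_l$ are independent exponential variables of mean one. Then $\mathbb Ee^\xi<\infty$, and $P(\xi\le a)>0$ for every $a>0$. Under $P_u$, the passage time of a shortest path of length $h$ from $u$ is stochastically at most $p^h\xi$.

Write $\operatorname{dist}(u,x)=R+i$, where $i\le n_0$, and fix a shortest path from $u$ to $x$. We choose an integer $i_0\ge1$ in Case 1, and then $n_0>i_0$ in Case 2.

**Case 1: $i>i_0$.** Let $x_0,\dots,x_i=x$ be the last nodes of the path, so that $\operatorname{dist}(u,x_l)=R+l$. Let $\pi$ be the part of the path from $u$ to $x_0$. Let $\mathcal N$ be the set of nodes outside $\{x_0,\dots,x_i\}$ that are adjacent to one of $x_1,\dots,x_i$. Define
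$$E_x=\{x\in I_t,\ \mathcal N\cap I_t=\emptyset\},\qquad\Pi_i=\frac1{i!}\prod_{l=0}^{i-1}tp^{-R-l}.$$

The triangle inequality gives $\operatorname{dist}(v,x_l)\ge R+l+1$. A shortest path has no chords, so on $E_x$ the transmission chain from $v$ to $x$ must end with $x_0,\dots,x_i$. Let $F_x^v$ be the event that this segment has passage time at most $t$ under $P_v$. Then $E_x$ implies $F_x^v$ under $P_v$. Bounding each exponential density by its rate gives
$$P(F_x^v)\le p^{-i}\Pi_i.$$

Let $F_x^u$ be the intersection of the following three events for the passage times under $P_u$.

1. The last $\ell$ edges of $\pi$, or all of them if there are fewer, take time at most $\varepsilon t/2$. This has probability at least $P(p\xi\le\varepsilon/2)$.
2. The segment $x_0,\dots,x_i$ takes time at most $(1-\varepsilon)t$. Its rates are at most $1/t$, so this has probability at least $e^{-1}(1-\varepsilon)^i\Pi_i=e^{-1}p^{-i/2}\Pi_i$.
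3. Every edge directed to a node of $\mathcal N$ takes time more than $t$. At most $\Delta^2$ edges lead to neighbors of $x_l$, and each has rate at most $p^{2-l}/t$. So this has probability at least $\exp(-\Delta^2p^2/(p-1))$.

The nodes of $\mathcal N$ are at distance at least $R$ from $u$, so none lies on the chosen path. The three events thus involve disjoint sets of edges, and
$$P(F_x^u)\ge c_0p^{-i/2}\Pi_i,$$
where $c_0$ depends only on $p$ and $\Delta$. Choose $i_0$ with $c_0p^{i_0/2}\ge2$. Then $P(F_x^u)-P(F_x^v)\ge p^{-i}\Pi_i$. Once $n_0$ is fixed, this is bounded below by a positive constant for all $i_0<i\le n_0$.

**Case 2: $i\le i_0$.** Let $\pi$ be the whole path, and put $E_x=\{x\in I_t\}$. Let $F_x^u$ be event 1 above for this $\pi$. Its probability is at least $c_1=P(p^{i_0+1}\xi\le\varepsilon/2)>0$.

Let $F_x^v$ be the event that some edge directed to $x$ has passage time at most $t$ under $P_v$. Then $E_x$ implies $F_x^v$ under $P_v$, and $P(F_x^v)\le\Delta p^{-n_0}$. Choose $n_0>i_0$ so that this is at most $c_1/2$.

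In both cases, $F_x^u$ and $F_x^v$ depend only on edges inside $B(x,\ell+n_0+2)$. Under $P_u$, the event $F_x^u$ implies $E_x$ unless the part of $\pi$ before its last $\ell$ edges takes time more than $\varepsilon t/2$. That part is empty or has length at most $R+i_0-\ell$. Hence
$$P_u(F_x^u\setminus E_x)\le P\big(p^{i_0+1-\ell}\xi>\varepsilon/2\big)\le Ce^{-cp^\ell}.\qquad∎$$
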